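\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\bo{\mathring{\beta}}
\def\Ex{\mathbb E}
\def\I{\mathbb I}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Sampling posterior partitions of factor levels in polynomial time for almost orthogonal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Merging levels of categorical predictors gives small and interpretable models, but guarantees of finding the right partition require well separated effects. Without separation, optimal decisions are given by a posterior distribution on exponentially many partitions. We show how to sample it in polynomial time with polynomially small total variation error, on average over data generated from the prior. The model is linear with a fixed design, Gaussian noise of known variance and at most $s$ active factors, and each effect has at most $K$ possible values. The only assumption on the design is a local condition of almost orthogonality. It holds if no level takes more than a $1/\mathrm{poly}(s,K,\log n)$ share of the observations of another level. It also holds for balanced designs with few short cycles and a large but bounded number of observations per level. Neither separation of effects nor an eigenvalue condition is needed. For independent effects with known laws the running time is polynomial in all parameters. For fixed $s,K$ and polynomially bounded effects it is polynomial for every prior that is invariant to renaming levels and gives each factor at most $K$ clusters. Then the active factors, the clusters and their values may all be unknown, and $p\gg n$ is allowed.
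\end{abstract}

\section{Introduction}
\label{sec:intro}

Categorical predictors (factors) such as a postal code or a product often have thousands of levels, each observed only a modest number of times. A linear model with such predictors becomes readable when irrelevant factors are deleted and levels with equal effects are merged. This task is called {\it partition selection}.

Algorithms for it include CAS-ANOVA \cite{BR}, DMR \cite{MPP} and SCOPE \cite{SST}. Our starting point is the paper of Nowakowski, Pokarowski, Rejchel and So{\l}tys \cite{NPRS}. Their algorithm PDMR clusters Group Lasso estimates and then applies an information criterion. They bound the probability that it returns a proper submodel of the true model, assuming a positive cone invertibility factor and sufficiently separated effects. Separation is also assumed in \cite{SST}, and in the cluster recovery theorem of \cite{BBRM} for the solution of a mixed integer program. Yet the authors of \cite{NPRS} regard consistent selection as too much to ask in high dimension, and they compare methods over a range of signal strengths. In much of this range the data support a great many partitions. What can be achieved there, and can it be computed?

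The Bayesian answer to the first question is exact: the posterior distribution gives the most probable partition, the best prediction and the probability of each merging. Priors for fusing levels are proposed in \cite{MPW,PW} and are used through Markov chain Monte Carlo. The second question is the difficult one, because the posterior lives on an exponentially large set and need not concentrate on few partitions.

Existing theory does not answer it. The analyses of crossed factors in \cite{BMW,PRZ} rely on Gaussian priors. Mean-field approximation \cite{MS} and belief propagation on random sparse designs \cite{Mon} give asymptotic information on normalizing constants or marginals, but not samples that are accurate in total variation. In variable selection, rapid mixing is proved in \cite{YWJ} when the posterior concentrates on one model. The sampler of \cite{MW}, like the spectral criteria of \cite{BB,EKZ}, needs the spectrum of the Gram matrix to be narrow relative to the signal. The sampler of \cite{KSTZ} allows any signal strength for spike-and-slab priors, but it needs a restricted isometry property. In contrast, the Gram matrix of two or more complete factors is always singular, and the number of nonzero effects can be proportional to the sample size.

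We give a positive answer for any number of factors, provided that the design is almost orthogonal in the local sense of condition \eqref{cond}. The noise is Gaussian with known variance, and errors are averaged over data generated from the prior. Our contributions are as follows.

1. We propose a two-step procedure DAGS (Decoding and Annealed Gibbs Sampling). By Theorem \ref{th1}, it samples the posterior and estimates the marginal likelihood in polynomial time for every product prior with at most $K$ values per level. The values and their probabilities are arbitrary, so there is no assumption on the signal strength.

2. Theorem \ref{th2} covers all priors that are invariant to renaming levels and have at most $s$ active factors, at most $K$ clusters per factor and polynomially bounded effects. The time is polynomial for fixed $s,K$. Hence Bayes-optimal partition selection and prediction are computable up to polynomially small errors (Corollary \ref{cor}).

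3. No invertibility condition is used. Its role is played by the fused structure itself: an effect with $K$ possible values, observed with unit noise, has Bayes risk at most $1-K^{-2}$ wherever these values lie.

4. The design condition is deterministic and can be checked from the data. It allows strongly dependent factors and, for balanced designs with few short cycles, a bounded number of observations per level (Proposition \ref{prop2}).

The proof combines several known ideas. Two copies of a system with exchanged coordinates are a classical tool \cite{Leb,RMC}, related also to the complementary configurations in canonical path arguments \cite{JS}. We use the discrete Bochner method \cite{BCDP}. We isolate rare strongly coupled regions in the spirit of \cite{Eft,LMRW}. We pass from weak Poincar\'e inequalities \cite{RW} to sampling by annealing, as in \cite{HMRW}, with the importance weights of \cite{Neal}. The main new step is to show that, for every prior with $K$ values per level, the exchange system of two posterior draws is subcritical outside sparse regions, and that these regions cost only a polynomial factor.

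Section \ref{sec:model} describes the model and the algorithm, Section \ref{sec:prop} states the results, and Section \ref{sec:ex} gives examples of designs. Proofs are in the supplementary materials.

\section{Linear models and the algorithm}
\label{sec:model}

There are $n$ observations and $r$ factors. The $k$-th factor has a set of levels $V_k$, every level is observed at least once, and $p=\sum_k|V_k|$. The fixed $n\times p$ matrix $X$ has one indicator column for each level, so we use no reference levels. We observe
\begin{equation}
\label{model}
y=X\bo+\varepsilon,\qquad \varepsilon\sim N(0,\I_n).
\end{equation}
The known noise variance has been scaled to one. The vector $\bo$ is drawn from a prior, independently of $\varepsilon$. We write $\mu_y$ for the posterior, $f(y)$ for the marginal density of $y$ and $\varphi$ for the density of $\varepsilon$.

A vector $\beta$ determines the model $M_\beta$, which is the list of partitions of $V_1,\ldots,V_r$ into clusters of levels with equal coefficients. We write $M\subset M'$ if the partitions of $M'$ refine those of $M$. A factor is active if some of its coefficients are nonzero.

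\subsection{Notations}

Fix integers $s,K\ge2$ and a set $S$ of at most $s$ factors, and let $V=\bigcup_{k\in S}V_k$. Let $n_v$ be the number of observations with level $v$, and $n_{vw}$ the number with both $v$ and $w$. Let $U$ consist of the columns of $X$ indexed by $V$, scaled to unit length. Then
$$
G=U^TU=\I+A,\qquad A_{vv}=0,\qquad A_{vw}=n_{vw}/\sqrt{n_vn_w}\quad(v\ne w).
$$
A vector $\beta$ supported on $V$ is identified with $\theta=(\sqrt{n_v}\beta_v)_{v\in V}$, so that $X\beta=U\theta$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $C$ denotes absolute constants.

Two levels of $V$ are adjacent if $A_{vw}>0$. Balls and connected sets refer to this graph. Let $D\ge1$ bound its degrees, and put
$$
\rho=\max_v\sum_wA_{vw},\qquad
\eta_R=\max\{\|Ax\|:\ \|x\|=1,\ x \text{ supported on a ball of radius } R-1\}.
$$
In particular $\eta_1^2=\max_v\sum_wA_{vw}^2$. For an accuracy $\alpha\in(0,1)$ let $N=\lceil10sKn/\alpha\rceil$ and $L=\log N$. We call $S$ {\it almost orthogonal at accuracy $\alpha$} if there is an integer $R\ge1$ such that
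\begin{equation}
\label{cond}
\eta_R\le\Big(\frac{R}{C_0sKL}\Big)^{10},\qquad\text{and either } R=1 \text{ or } R\big(\rho^2+\log(2KD)\big)\le L .
\end{equation}
Here $C_0$ is a sufficiently large absolute constant. We put $h=\lceil R/2\rceil$ and $Q=\sum_{j=0}^{h-1}(-A)^j$.

For a distribution $\nu$ on a finite product space, $\Var_TF$ is the conditional variance of $F$ given the coordinates outside $T$. We write $\cE_\nu(F)=\sum_v\Ex_\nu\Var_{\{v\}}F$ and $\osc F=\max F-\min F$. The Poincar\'e constant of $\nu$ is the least $\Gamma\ge1$ such that $\Var_\nu F\le\Gamma\cE_\nu(F)$ for all $F$. A Gibbs step redraws a uniformly chosen coordinate from its conditional law.

\subsection{The algorithm}

Suppose first that $\bo$ vanishes outside $V$ and that $\theta$ has a product prior $\pi=\bigotimes_v\pi_v$, where each $\pi_v$ has at most $K$ support points. DAGS has two steps.

\noindent{\bf (1) Decoding.} Start with the box $\cC=\prod_v\cC_v$, where $\cC_v$ is the support of $\pi_v$. Let $c$ be the mean of $\pi(\cdot\,|\,\cC)$. Let $g$ be the largest gap between consecutive points of any $\cC_v$, with ties broken by a fixed rule. If there is no gap or $g\le16\sqrt L$, stop and call the box $\hat\cC$. Otherwise compute
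$$
\tilde\theta=c+Q(U^Ty-Gc).
$$
In the set $\cC_v$ containing this gap, keep the points on the same side of its midpoint as $\tilde\theta_v$, and repeat.

\noindent{\bf (2) Annealing.} Let $\bar\pi$ be the law of $\theta-c$ under $\pi(\cdot\,|\,\hat\cC)$. Put $\bar y=y-Uc$ and $m=N^{17}$.

\noindent{\bf (2a) A path of noisier data.} Let $\bar y(t)=t\bar y+b(t)$, where $b$ is an independent standard Brownian bridge in $\mathbb R^n$. If $l\in\{0,\ldots,m\}$ is a multiple of $N^{10}$, put
$$
\Psi_l(\theta)=\bar y(t)^TU\theta-t\|U\theta\|^2/2,\qquad t=l/m.
$$
Define $\Psi_l$ for the other $l$ by linear interpolation, and let $\nu_l\propto e^{\Psi_l}\bar\pi$.

\noindent{\bf (2b) Gibbs sampling.} Draw $\theta^0$ from $\bar\pi$. For $l=1,\ldots,m$ obtain $\theta^l$ from $\theta^{l-1}$ by $N^C$ Gibbs steps for $\nu_l$.

\noindent{\bf (2c) Output.} Return the vector $\hat\beta$ corresponding to $c+\theta^m$, and the weight
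$$
\hat f=\pi(\hat\cC)\varphi(\bar y)\hat z,\qquad
\hat z=\exp\sum_{l=1}^m(\Psi_l-\Psi_{l-1})(\theta^{l-1}).
$$

Next we allow the active factors and the cluster values to be unknown. Let $\Theta$ be the set of $\beta\in[-B,B]^p$ with at most $s$ active factors and at most $K$ distinct coefficients in each factor. Let $[\beta]$ be the set of vectors obtained from $\beta$ by permuting levels within factors. A prior on $\Theta$ is {\it invariant} if these permutations preserve it. For such a prior we add a third step.

\noindent{\bf (3) Selection.} Repeat the following independently
$$
q_0=\Big\lceil4\alpha^{-2}(r+1)^s\big[(n+1)^2(1+sB\sqrt n)\big]^{sK}\Big\rceil
$$
times. Draw $\beta^*$ from the prior. Let $\pi^*$ be the product prior under which each coefficient follows the empirical distribution of $\beta^*$ on its factor. Run Steps 1 and 2 for $\pi^*$ and the active factors of $\beta^*$, at accuracy $\alpha'=\alpha(n+1)^{-sK}$. Give the result the weight $\hat f\,1\{\hat\beta\in[\beta^*]\}/\pi^*([\beta^*])$. Finally, return one of the $q_0$ results with probability proportional to its weight, or the first one if all weights vanish.

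We count an arithmetic operation, an evaluation of an elementary function and a uniform or normal random draw as one operation.

\section{Statistical properties of DAGS}
\label{sec:prop}

\subsection{Decoding and relaxation of the Gibbs sampler}

In this subsection $S$ satisfies \eqref{cond} and the prior is a product with at most $K$ values per level. The first result shows that large gaps are resolved correctly, although $G$ is singular.

\begin{lemma}
\label{lem1}
Step 1 ends after at most $N$ rounds, and $P(\theta\notin\hat\cC)\le1/N$.
\end{lemma}

The remaining gaps can have any size up to $16\sqrt L$. Their effect on the Gibbs sampler is described by the next result, which is the core of the paper.

\begin{proposition}
\label{prop1}
Suppose also that each $\pi_v$ has mean zero and is supported on an interval of length $16K\sqrt L$. There is $\xi(y)\ge0$ with $\Ex\,\xi(y)\le N^{-70}$ such that, for all $y$ and all functions $F$,
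\begin{equation}
\label{wpi}
\Var_{\mu_y}F\le\Gamma\,\cE_{\mu_y}(F)+\xi(y)(\osc F)^2 .
\end{equation}
Here $\Gamma=N^C$. If $R=1$, one can take $\Gamma=16K^2$.
\end{proposition}

So for $R=1$ the sampler relaxes from a warm start on the scale of $K^2$ sweeps, whatever the dimension and the signal. Inequality \eqref{wpi} says nothing about an arbitrary starting point, which is why we anneal.

The proof can be outlined as follows. Take two independent posterior draws $\theta,\theta'$ and let $\delta=\theta-\theta'$. Given the unordered pairs $\{\theta_v,\theta_v'\}$, the signs of $\delta$ form an Ising model with couplings $-|\delta_v|A_{vw}|\delta_w|/2$. The prior and the data cancel out of it, and its Poincar\'e inequality transfers to the posterior. We always have $-A\preceq\I$. Condition \eqref{cond} forces the eigenvectors with sizeable eigenvalues to be spread out. Along them, $\delta_v^2/2$ averages to a scalar Bayes risk, which is at most $1-K^{-2}$. Hence the Ising model is subcritical, except near rare levels with large $|\delta_v|$. These levels are removed by a recursion whose total cost is polynomial.

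\subsection{Partition selection of DAGS}

Let $\hat\mu_y$ be the conditional law of the output $\hat\beta$ given $y$. The expectations below are over model \eqref{model} and the randomness of the algorithm.

\begin{theorem}
\label{th1}
Let $S$ be almost orthogonal at accuracy $\alpha$. Let $\bo$ vanish outside $V$ and have independent coordinates with known laws, each with at most $K$ values. Then Steps 1 and 2 use at most $(sKn/\alpha)^C$ operations, and
$$
\Ex\|\hat\mu_y-\mu_y\|_{TV}\le\Ex\big|\hat f/f(y)-1\big|\le\alpha/20 .
$$
\end{theorem}

\begin{theorem}
\label{th2}
Suppose that every set of at most $s$ factors is almost orthogonal at accuracy $\alpha(n+1)^{-sK}$. Then, for every invariant prior on $\Theta$, the output of Step 3 satisfies
$$
\Ex\|\hat\mu_y-\mu_y\|_{TV}\le\alpha .
$$
It uses at most $(r+1)^{Cs}(sKn(1+B))^{CsK}\alpha^{-C}$ operations and draws from the prior.
\end{theorem}

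Invariance means only that the names of levels carry no information. It covers finite mixture priors with exact ties and any hyperprior on the active set, the cluster values in $[-B,B]$ and the cluster probabilities. It also covers a fixed vector from $\Theta$ whose levels are renamed at random.

Sampling in total variation gives the decisions studied in the literature. Let $PE(\beta)=n^{-1}\|X(\beta-\bo)\|^2$. Below, $\tilde M$ and $\tilde\beta$ range over all procedures, including those that use the prior and unlimited computation.

\begin{corollary}
\label{cor}
Under the assumptions of Theorem \ref{th2}, run DAGS independently $q$ times on the same data.

\noindent(a) The most frequent model $\hat M$ among the outputs satisfies
$$P(\hat M=M_{\bo})\ge\sup_{\tilde M}P(\tilde M=M_{\bo})-2q^{-1/2}-q\alpha.$$

\noindent(b) The average $\bar\beta$ of the outputs satisfies
$$\Ex\,PE(\bar\beta)\le(1+1/q)\inf_{\tilde\beta}\Ex\,PE(\tilde\beta)+4s^2B^2q\alpha.$$

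\noindent(c) The common refinement $\bar M$ of the output models satisfies
$$P(M_{\bo}\not\subset\bar M)\le p/(q+1)+q\alpha.$$
Moreover, $P(\bar M\not\subset\tilde M)\le q\,P(M_{\bo}\not\subset\tilde M)+q\alpha$ for every $\tilde M$.
\end{corollary}

Part (c) is a version of the screening property sought in \cite{NPRS}, averaged over the prior and free of any separation condition. Its second inequality shows that $\bar M$ is not needlessly large: with high probability it is a submodel of the output of any screening rule whose error is much smaller than $1/q$.

\section{Examples of designs}
\label{sec:ex}

The {\it incidence graph} of $S$ joins each observation to its levels in $V$.

\begin{proposition}
\label{prop2}
(a) Let $t=(C_0sKL)^{-21}$. If $n_{vw}\le t\,n_w$ for all distinct levels $v,w$, then every set of at most $s$ factors satisfies \eqref{cond} with $R=1$.

\noindent(b) Suppose that the rows of $X$ are independent draws from a joint law of the factors with $P(v\,|\,w)\le t/4$ and $nP(w)\ge100t^{-1}\log p$ for all distinct $v,w$. Then the assumption of (a) holds with probability at least $1-2p^{-6}$.

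\noindent(c) For all $s,K$ and $a_1,a_2>0$ there is $d_0$ with the following property. Fix $d\ge d_0$. Suppose that each level of $V$ is observed $d$ times, and that each ball of radius $a_1\log n/\log(sd)$ in the incidence graph contains at most one cycle. Then \eqref{cond} holds for all large $n$ and all $\alpha\ge n^{-a_2}$.
\end{proposition}

Part (a) is a quantitative form of the almost orthogonal designs discussed in \cite{NPRS}. It puts no restriction on the number of factors or on their global dependence. For instance, the design may split into many disconnected parts, each adding to the kernel of $G$.

In part (c) the number of active parameters is proportional to $n$. For an example, split the levels of each factor into a fixed number of blocks of sizes proportional to $n$. Prescribe the blocks of every observation in any way consistent with the counts, and assign levels within blocks at random, $d$ times each. Exploring a ball with $a_1=1/10$ reveals $O(n^{1/10})$ edges, and each closes a cycle with probability $O(n^{-9/10})$. So the assumption of (c) fails for a given $S$ with probability $O(n^{-3/5})$.

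Condition \eqref{cond} is a real restriction. If two or more factors are active, it requires each of them to have many levels, and it excludes nested factors.

\section{Conclusions}

For almost orthogonal designs, the posterior over partitions can be sampled in polynomial time on average over the prior, with no separation of effects and no eigenvalue condition. Thus, in the setting of Theorem \ref{th2} with fixed $s,K$ and polynomially bounded effects, efficient procedures lose only a polynomially small amount against the best possible ones in selection and prediction.

These are results on computational complexity. Their exponents are large and have not been optimized, and we make no claim about practical speed. Three questions remain open. The first is whether the exponential dependence on $sK$ in Theorem \ref{th2} can be avoided. The second is whether a small constant bound on $\eta_1$ suffices, with no assumption on larger balls. The third is the extension to generalized linear models.

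\appendix

\section*{Supplementary materials}

\section{Missing proofs}

Fix $R$ as in \eqref{cond}. Write $\eta=\eta_R$ and $H=C_0sKL/R$, so that $\eta\le H^{-10}$. We have $N\ge40$, $|V|\le sn$, $R\le L$ and $L\le Hh\le H^h$. Each observation has at most $s$ levels in $V$, so $0\preceq G\preceq s\I$.

Multiplication by $A$ enlarges a support by one step. Therefore
\begin{equation}
\label{powers}
\|A^ix\|\le\eta^i\|x\|\qquad\text{if $x$ is supported on a ball of radius $R-i$.}
\end{equation}
Let $Z=U^T\varepsilon\sim N(0,G)$ and $\zeta=QZ$. Since $QG=\I-(-A)^h$, every $x$ supported on a ball of radius $R-h$ satisfies
\begin{equation}
\label{zeta}
\Var(x^T\zeta)=\langle x-(-A)^hx,Qx\rangle\le\frac{1+\eta}{1-\eta}\|x\|^2\le2\|x\|^2 .
\end{equation}

We also use the perturbation principle of \cite{HS}: if $a\le d\nu'/d\nu\le a'$, then
\begin{equation}
\label{hs}
\Var_{\nu'}F\le a'\Var_\nu F,\qquad \cE_{\nu'}(F)\ge a\,\cE_\nu(F).
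\end{equation}
It holds because $\Ex\Var_TF$ is the minimum of $\Ex(F-F')^2$ over functions $F'$ that do not depend on the coordinates in $T$.

\subsection{Proof of Lemma \ref{lem1}}

The boxes that Step 1 can visit form a binary tree that does not depend on $y$. Its leaves partition the support of $\pi$, and its depth is at most $K|V|\le N$. Follow the branch that contains $\theta$, and condition on one of its inner nodes $\cC$. The coordinates of $\theta-c$ are then independent and centered, with ranges at most $Kg$, and the law of $\varepsilon$ is unchanged. We have
$$
\tilde\theta-\theta=\zeta-(-A)^h(\theta-c).
$$
A wrong decision requires the $v$-th coordinate of one of these two terms to have absolute value at least $g/4$. By \eqref{powers}, \eqref{zeta} and Hoeffding's inequality, this has probability at most
$$
2\exp(-g^2/64)+2\exp\big(-1/(8K^2\eta^{2h})\big)\le4N^{-4}.
$$
Summing along the branch gives $4N^{-3}\le1/N$. \qed

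\subsection{Proof of Proposition \ref{prop1}}

For $\delta\in\mathbb R^V$ let $|\delta|$ be the vector of absolute values. Put
$$
J_{vw}=-|\delta_v|A_{vw}|\delta_w|/2,\qquad R'=\max(1,\lfloor R/4\rfloor),\qquad u=1000\,C_1L/R .
$$
The absolute constant $C_1$ is fixed in Section \ref{sec:reg}, before $C_0$. We call $\delta$ {\it regular} if it has the following two properties, which depend only on $|\delta|$.

\noindent{\bf (R1)} Every connected set $T$ with $|T|\le R'$ satisfies $\|\delta_T\|^2\le C_1L$. If $R\ge2$, it also satisfies $\|(A|\delta|)_T\|^2\le C_1L$.

\noindent{\bf (R2)} The restriction of $J$ to $\{v:\delta_v^2\le u\}$ has no eigenvalue above $1-1/(2K^2)$.

The next two lemmas are proved in Sections \ref{sec:reg} and \ref{sec:ising}.

\begin{lemma}
\label{lem2}
Under the assumptions of Proposition \ref{prop1}, let $\theta,\theta'$ be conditionally independent draws from $\mu_y$, where $y$ follows \eqref{model}. Then $\delta=\theta-\theta'$ is regular with probability at least $1-N^{-70}$.
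\end{lemma}

\begin{lemma}
\label{lem3}
If $\delta$ is regular, the distribution proportional to $\exp(\tau^TJ\tau/2)$ on $\{-1,1\}^V$ has Poincar\'e constant at most $\Gamma_0=8K^2N^{C_1+1}$. If $R=1$, one can take $\Gamma_0=8K^2$.
\end{lemma}

Fix $y$ and take $\theta,\theta'$ as in Lemma \ref{lem2}. Let $\mathcal P$ be the collection of unordered pairs $\{\theta_v,\theta_v'\}$. Let $\tau_v$ be the sign of $\delta_v$, or an independent fair sign if $\delta_v=0$. The joint weight of the two draws is proportional to
$$
\pi(\theta)\pi(\theta')\exp\big(-\|y-U(\theta+\theta')/2\|^2-\delta^TG\delta/4\big).
$$
Apart from the factor $\exp(-\delta^TA\delta/4)$, this is a function of $\mathcal P$. So, given $\mathcal P$, the vector $\tau$ has the distribution from Lemma \ref{lem3}.

Given $\mathcal P$, the variables $F(\theta)$ and $F(\theta')$ are functions of $\tau$ and have the same law. For regular $\delta$ we obtain
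$$
\Ex\big[(F(\theta)-F(\theta'))^2\,|\,\mathcal P\big]\le4\Var(F(\theta)\,|\,\mathcal P)
\le4\Gamma_0\sum_v\Ex\big[\Var(F(\theta)\,|\,\mathcal P,\tau_{-v})\,|\,\mathcal P\big].
$$
The pair $(\mathcal P,\tau_{-v})$ determines $\theta_{-v}$, so the expectation of the last sum is at most $\cE_{\mu_y}(F)$. Since $\Var_{\mu_y}F=\Ex(F(\theta)-F(\theta'))^2/2$, inequality \eqref{wpi} follows with $\Gamma=2\Gamma_0$ and $\xi(y)=P(\delta\text{ is not regular}\,|\,y)$. \qed

\subsection{Proof of Theorem \ref{th1}}

Consider Step 2 run with an arbitrary leaf $\cC$, and let $z=\int e^{\Psi_m}d\bar\pi$. Gibbs steps preserve $\nu_l$, so induction on $l$ gives the identity of annealed importance sampling \cite{Neal}:
$$
\Ex[\hat z\,1\{\theta^m\in\cdot\}\,|\,y,b]=z\,\nu_m(\cdot).
$$
Moreover, $\pi(\cC)\varphi(\bar y)z=f(y)\mu_y(\cC)$, and $\nu_m$ shifted by $c$ equals $\mu_y(\cdot\,|\,\cC)$. Hence, for every $y$ and every set $\mathcal A$,
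\begin{equation}
\label{sub}
\Ex[\hat f\,1\{\hat\beta\in\mathcal A\}\,|\,y]\le f(y)\mu_y(\mathcal A).
\end{equation}
It follows that $\hat\mu_y(\mathcal A)-\mu_y(\mathcal A)\le\Ex[\,|\hat f/f(y)-1|\;|\,y]$. This proves the first inequality of the theorem.

Let $\err(\cC,y)=\Ex[\,|\hat z/z-1|\;|\,y]$. We show that its mean is at most $1/N$ when $y$ is generated from the prior $\pi(\cdot\,|\,\cC)$.

In that case $\bar y(t)-tU(\theta-c)$ is a Brownian motion independent of $\theta$. So, if $l>0$ is a multiple of $N^{10}$, then $\nu_l$ is the posterior given $\bar y(t)/\sqrt t$. Proposition \ref{prop1} applies to it, with the prior of $\sqrt t(\theta-c)$. With probability at least $1-2N^{-2}$, all $N^7$ of these posteriors have $\xi\le N^{-60}$, and all $N^7$ Brownian increments have norm at most $N^{-5/2}$. Fix $y$ and $b$ in this event.

On the support of $\bar\pi$ we have $\|U\theta\|^2\le256sK^2L|V|\le N^4$. Hence $\Psi_l$ changes by at most one between consecutive multiples of $N^{10}$, and $|\Psi_l-\Psi_{l-1}|\le N^{-10}$. By \eqref{hs}, every $\nu_l$ satisfies \eqref{wpi} with constants $\Gamma'=e^2\Gamma$ and $\xi'=e^2N^{-60}$.

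The kernel $\mathcal K$ of a Gibbs step for $\nu_l$ is an average of orthogonal projections. Therefore $\Var(\mathcal KF)\le\Var F-\cE_{\nu_l}(F)/|V|$. It also does not increase $\osc F$. The density $F=d\nu_{l-1}/d\nu_l$ has $\osc F\le1$, so
$$
\Var_{\nu_l}(\mathcal K^jF)\le\xi'+\exp\big(-j/(|V|\Gamma')\big).
$$
For $j=N^C$ this gives $\|\nu_{l-1}\mathcal K^j-\nu_l\|_{TV}\le N^{-29}$. Consequently the law of each $\theta^l$ is within $N^{-12}$ of $\nu_l$.

By Hoeffding's lemma, the Kullback--Leibler divergence $KL(\nu_{l-1}\|\nu_l)$ is at most $N^{-20}/2$. Thus
$$
\Ex[\log(z/\hat z)\,|\,y,b]\le\sum_{l=1}^m\big(KL(\nu_{l-1}\|\nu_l)+2N^{-10}N^{-12}\big)\le N^{-3}.
$$
As $\hat z/z$ has conditional mean one, Pinsker's inequality bounds the conditional mean of $|\hat z/z-1|$ by $\sqrt2N^{-3/2}$. Outside our event it is at most $2$. So the mean of $\err(\cC,y)$ is at most $\sqrt2N^{-3/2}+4N^{-2}\le1/N$.

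Finally, let $\cC(\theta)$ be the leaf containing $\theta$. We have $\hat f/f(y)=\mu_y(\hat\cC)\hat z/z$, and $\theta\in\hat\cC$ means that $\hat\cC=\cC(\theta)$. Lemma \ref{lem1} gives
$$
\Ex|\hat f/f(y)-1|\le\Ex\big[1\{\theta\in\hat\cC\}\err(\cC(\theta),y)\big]+P(\theta\notin\hat\cC)\le2/N\le\alpha/20 .
$$
Each of the two steps uses $N^C$ operations. \qed

\subsection{Proof of Theorem \ref{th2}}

Let $t_0=(n+1)^{-sK}$. There are at most $1/t_0$ possible collections of cluster sizes, and under $\pi^*$ the collection of $\beta^*$ is the most probable one \cite[Section 11.1]{CT}. So $\pi^*([\beta^*])\ge t_0$. The law $\pi^*(\cdot\,|\,[\beta^*])$ is uniform on $[\beta^*]$, and by invariance its average over $\beta^*$ is the prior.

Let $\bar w$ be the average of the $q_0$ weights. Applying \eqref{sub} to each $\pi^*$, we see that \eqref{sub} holds for the output of Step 3 with $\bar w$ in place of $\hat f$. It thus suffices to prove that $\Ex|\bar w/f(y)-1|\le\alpha$.

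Let $f_*$ be the density of $y$ under $\pi^*$. Define the ideal weight
$$
w'=f_*(y)1\{\beta'\in[\beta^*]\}/\pi^*([\beta^*]),
$$
where $\beta'$ is an exact posterior draw under $\pi^*$, maximally coupled with the result of the run. By Theorem \ref{th1}, the actual weight $w$ satisfies
$$
\int\Ex\big[|w-w'|\;\big|\,y\big]dy\le\frac{2\alpha'}{20t_0}=\frac\alpha{10}.
$$
Next, $\Ex[w'\,|\,y]=f(y)$ and $w'\le\bar f(y)/t_0$, where $\bar f=\sup_{\beta^*\in\Theta}f_*$. By the Cauchy--Schwarz inequality, the average $\bar w'$ of the ideal weights satisfies
$$
\big(\Ex|\bar w'/f(y)-1|\big)^2\le\frac1{q_0t_0}\int\bar f(y)dy .
$$

It remains to bound this integral. There are at most $(r+1)^s$ active sets. For each of them, write $f_*$ as a sum over assignments of levels to $K$ labels, and maximize each term separately over the label probabilities and the label values. The maximized probabilities sum to at most one for each collection of cluster sizes, so to at most $1/t_0$ in total. For a fixed assignment, $X\beta$ lies in a subspace of dimension at most $sK$ and has norm at most $sB\sqrt n$. Enclosing this set in a cube gives $\int\sup_\beta\varphi(y-X\beta)dy\le(1+sB\sqrt n)^{sK}$. Hence
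$$
\int\bar f\le(r+1)^st_0^{-1}(1+sB\sqrt n)^{sK},
$$
and the choice of $q_0$ yields $\Ex|\bar w'/f(y)-1|\le\alpha/2$. The operation count follows from Theorem \ref{th1}. \qed

\subsection{Proof of Corollary \ref{cor}}

At a total variation cost of $q\alpha$, replace the outputs by exact posterior draws. These draws and $\bo$ are then independent and identically distributed given $y$.

(a) The vector of empirical model frequencies is at expected Euclidean distance at most $q^{-1/2}$ from the vector of posterior probabilities. The optimal rule maximizes the latter.

(b) The posterior mean is optimal, and averaging $q$ draws adds $1/q$ of its risk. The loss is bounded by $4s^2B^2$.

(c) By exchangeability, the probability that draw $j+1$ strictly refines the common refinement of the first $j$ draws is nonincreasing in $j$. There are at most $p-1$ such refinements, so for $j=q$ this probability is at most $\min(1,(p-1)/q)\le p/(q+1)$. For the second claim, each exact draw leaves $\tilde M$ with the same probability as $\bo$ does, and we use a union bound. \qed

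\subsection{Proof of Proposition \ref{prop2}}

(a) We have $\sum_wA_{vw}^2\le t\sum_{w\ne v}n_{vw}/n_v\le st\le(C_0sKL)^{-20}$.

(b) By Chernoff's bounds, each of the inequalities $n_w\ge nP(w)/2$ and $n_{vw}\le tnP(w)/2$ fails with probability at most $p^{-8}$.

(c) Here $\rho\le s$ and $D=sd$ is admissible. Take
$$
R=\Big\lfloor\frac{\min(a_1,1)\log n}{2(s^2+\log(2Ksd))}\Big\rfloor .
$$
A ball of radius $2R$ in the incidence graph has at most one cycle, so its edges can be oriented with all out-degrees at most one. Of two levels sharing an observation, at least one then points to that observation. Direct the pair away from such a level. The resulting directed multigraph has out-degrees at most $s$ and in-degrees at most $sd$, so its adjacency matrix has norm at most $s\sqrt d$. Hence $\eta_R\le2s/\sqrt d$. For large $n$, the ratio $L/R$ is at most $s^2+\log(2Ksd)$ times a constant depending on $a_1,a_2$. So \eqref{cond} holds when $d$ is large. \qed

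\section{Regularity of the difference of two draws}
\label{sec:reg}

We prove Lemma \ref{lem2}. Each of the pairs $(\theta,y)$ and $(\theta',y)$ follows model \eqref{model}. Let $Z,\zeta$ and $Z',\zeta'$ be the corresponding Gaussian vectors, so that $U^Ty=G\theta+Z=G\theta'+Z'$. Then $G\delta=Z'-Z$. With $\omega=Z-\zeta$, $\omega'=Z'-\zeta'$ and $\varsigma=(-A)^h\delta$ we get
\begin{equation}
\label{dec}
\delta=\zeta'-\zeta+\varsigma,\qquad A\delta=\omega'-\omega-\varsigma .
\end{equation}

Call an event {\it likely} if it fails with probability at most $4N\exp(-HL/10)$. We use fewer than $N$ likely events, so for large $C_0$ they all hold with probability at least $1-N^{-71}$.

By \eqref{powers} and Hoeffding's inequality,
$$
P\big(|(A^h\theta)_v|>H^{-3}\big)\le2\exp\big(-H^{20h-6}/(128K^2L)\big)\le2e^{-HL}.
$$
The same holds for $\theta'$. So it is likely that $\max_v|\varsigma_v|\le2H^{-3}$.

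\subsection{Property (R1)}

There are at most $N^2$ connected sets $T$ with $|T|\le R'$. This is clear if $R'=1$. Otherwise their number is at most $|V|(2D)^{2R'}$, and we use \eqref{cond}.

By \eqref{zeta}, $\Ex\|\zeta_T\|\le\sqrt{2R'}\le\sqrt{2L}$, and $\zeta_T$ has covariance at most $2\I$. If $R\ge2$, then $T$ and its neighbours lie in a ball of radius $R-h$. The variable $\|(A|\zeta|)_T\|$ is then an $\eta$-Lipschitz function of $\zeta$ on this ball, with mean at most $\rho\sqrt{2R'}\le\sqrt{2L}$.

By Gaussian concentration, each of these norms exceeds $19\sqrt L$ with probability at most $N^{-75}$. The same holds for $\zeta'$, and $\varsigma$ contributes at most $\sqrt L$. By \eqref{dec}, property (R1) holds with $C_1=39^2$, outside a further event of probability $4N^{-73}$.

\subsection{Property (R2)}

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues below $-H^{-2}$. Since $G\succeq0$, we have $-A\preceq H^{-2}\I+\Pi$. Put
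$$
\gamma_v=\min(\delta_v^2,u)/2,\qquad \Lambda(x)=\Pi\diag(x)\Pi=\sum_vx_v\Pi_v ,
$$
where $\Pi_v=\Pi e_ve_v^T\Pi$ and $e_v$ are the standard unit vectors. The eigenvalues in (R2) are at most
\begin{equation}
\label{eig}
uH^{-2}/2+\|\Lambda(\gamma)\|.
\end{equation}
The map $\Lambda$ is monotone, and $\|\Lambda(x)\|\le\max_v|x_v|$. By \eqref{powers}, $\|\Pi e_v\|\le H^{2R}\|A^Re_v\|\le H^{-8R}$. Therefore
\begin{equation}
\label{lev}
\sum_v\Pi_v^2\preceq H^{-16R}\,\I .
\end{equation}
If $x$ has independent centered coordinates with $|x_v|\le u$, the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} and \eqref{lev} give
\begin{equation}
\label{mh}
P\big(\|\Lambda(x)\|>uH^{-3}\big)\le2|V|\exp(-H^{16R-6}/8).
\end{equation}
The complementary event is likely.

{\bf A scalar bound.} Let $\pi_v^x(d\vartheta)\propto e^{-(x-\vartheta)^2/2}\pi_v(d\vartheta)$, and let $\sigma_v^2(x)$ be its variance. The variable $Y_v=\theta_v+Z_v$ is an observation of $\theta_v$ with standard normal noise. Brown's identity \cite{Brown} says that $1-\Ex\sigma_v^2(Y_v)$ is the Fisher information of the density of $Y_v$. By Stam's inequality \cite{Stam}, this information is at least $2\pi e\exp(-2\mathcal H)$, where $\mathcal H$ is the differential entropy of $Y_v$. Since $\mathcal H\le\log K+\frac12\log(2\pi e)$, we obtain
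\begin{equation}
\label{mmse}
\Ex\,\sigma_v^2(Y_v)\le1-K^{-2}.
\end{equation}

Reweighting a probability measure $\nu$ by a positive function $g$ and normalizing moves it by at most $\int|g-1|d\nu$ in total variation. So $|x-x'|\le H^{-2}$ implies
$$
\|\pi_v^x-\pi_v^{x'}\|_{TV}\le\psi_v(x):=\int\big(e^{H^{-2}|\vartheta-x|}-1\big)\pi_v^x(d\vartheta).
$$
Moreover, $\Ex\psi_v(Y_v)=\Ex e^{H^{-2}|Z_v|}-1\le2H^{-2}$. Put $\chi_v=\min\big(u,\sigma_v^2(Y_v)+u\psi_v(Y_v)\big)$. By \eqref{mmse},
$$
\Ex\chi_v\le1-K^{-2}+2uH^{-2}.
$$

{\bf Averaging within a factor.} Fix $k\in S$. Condition on $y$ and on the coordinates of both draws outside $V_k$. Since $A$ vanishes on $V_k\times V_k$, the remaining coordinates are independent. The law of $\theta_v$ is $\pi_v^x$ with $x=(U^Ty-A\theta)_v=Y_v$. The law of $\theta_v'$ is $\pi_v^{x'}$ with $x'=Y_v+(A\delta)_v$. The conditional mean of $\gamma_v$ is therefore at most
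$$
\chi_v+u\iota_v,\qquad\text{where }\iota_v=1\{|(A\delta)_v|>H^{-2}\}.
$$
Apply \eqref{mh} conditionally to the centered $\gamma_v$, $v\in V_k$. The variables $Y_v$, $v\in V_k$, are unconditionally independent, so \eqref{mh} also applies to the centered $\chi_v$. Summing over at most $s\le H$ factors, we get on at most $2s$ likely events
\begin{equation}
\label{avg}
\|\Lambda(\gamma)\|\le1-K^{-2}+4uH^{-2}+u\|\Lambda(\iota)\|.
\end{equation}

{\bf Large local fields.} By \eqref{dec} and the bound on $\varsigma$, we have $\iota\le3H^2(|\omega|+|\omega'|)$. The vector $\omega=(\I-Q)Z$ is Gaussian with covariance at most $s^{2h+1}\I\preceq s^{3R}\I$. By \eqref{powers}, $\Ex|\omega_v|\le2\sqrt s\,\eta\le H^{-4}$.

Let $g,g'$ be independent standard Gaussian vectors. The Maurey--Pisier inequality \cite{Pis} says that, for a Lipschitz map $F$ and a convex function $\Phi$,
$$
\Ex\Phi(F(g)-\Ex F(g))\le\Ex\Phi\big(\tfrac\pi2\nabla F(g)g'\big).
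$$
Take $F(g)=|\omega|$ and $\Phi(x)=\tr e^{t\Lambda(x)}$. Given $g$, the vector $\nabla F(g)g'$ is Gaussian with covariance at most $s^{3R}\I$. Jensen's inequality, the bound for matrix Gaussian series \cite[Section 4]{Tropp} and \eqref{lev} give
$$
\Ex\tr e^{t\Lambda(|\omega|-\Ex|\omega|)}\le\Ex\tr\exp\big(\tfrac\pi2ts^{3R/2}\Lambda(g)\big)\le|V|\exp\big(\pi^2t^2H^{-13R}/8\big).
$$
Hence $\|\Lambda(|\omega|)\|>2H^{-4}$ has probability at most $|V|\exp(-2H^{13R-8}/\pi^2)$, and the complement is likely. The same holds for $\omega'$. So $\|\Lambda(\iota)\|\le12H^{-2}$.

By \eqref{avg}, the expression \eqref{eig} is now at most $1-K^{-2}+17uH^{-2}$. Since $uH^{-2}\le1000C_1/(C_0K)^2$, property (R2) holds for large $C_0$. \qed

\section{Ising models with sparse strongly coupled regions}
\label{sec:ising}

We prove Lemma \ref{lem3}. The first two lemmas below use standard methods, from \cite{BCDP} and from \cite{ES,Leb} respectively. We include their proofs for completeness.

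\subsection{Two inequalities for spin systems}

For a function $F$ of spins let $\partial_vF=(F|_{\tau_v=1}-F|_{\tau_v=-1})/2$.

\begin{lemma}
\label{lem4}
There is an absolute constant $c_0>0$ with the following property. Let $\nu$ be a positive distribution on a finite cube, and let $\tilde J_{vw}(\tau)=\partial_v\partial_w\log\nu(\tau)$. Let $\kappa\in(0,1)$. Suppose that $\tilde J(\tau)\preceq(1-\kappa)\I$ for all $\tau$, and that $\sum_w\max_\tau\tilde J_{vw}(\tau)^2\le c_0\kappa$ for all $v$. Then the Poincar\'e constant of $\nu$ is at most $2/\kappa$.
\end{lemma}

\begin{proof}
Let $P_vF=F-\Ex[F\,|\,\tau_{-v}]$ and $\lambda_v=\Var(\tau_v\,|\,\tau_{-v})\le1$. Then $\Ex(P_vF)^2=\Ex\lambda_v(\partial_vF)^2$.

Fix $v\ne w$ and condition on all other spins, so that $j=\tilde J_{vw}$ is a small constant. With norms in the conditional $L^2$ space, let $a^2=\|P_vF\|^2+\|P_wF\|^2$. We claim that
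\begin{equation}
\label{two}
\langle P_vF,P_wF\rangle\ge-j\langle\lambda_v\partial_vF,\lambda_w\partial_wF\rangle-Cj^2a^2 .
\end{equation}

Let $s_v,s_w$ be the standard deviations of the two spins and $\varrho$ their correlation. Each of the four joint probabilities is $1+O(|j|)$ times the product of its marginals. The covariance equals $4\nu_{+-}\nu_{-+}(e^{4j}-1)$. Therefore
$$
\varrho=js_vs_w+O(j^2),\qquad\lambda_v=s_v^2(1+O(|j|)),
$$
with absolute constants. Write $F=\mathrm{const}+a_v\tau_v/s_v+a_w\tau_w/s_w+F_0$, where $F_0$ is orthogonal to $1,\tau_v,\tau_w$. Direct calculation gives
$$
\|P_vF\|^2=a_v^2(1-\varrho^2)+\|F_0\|^2,\qquad
\langle P_vF,P_wF\rangle=\|F_0\|^2-a_va_w\varrho(1-\varrho^2).
$$
Also $\|\lambda_v\partial_vF_0\|\le\|P_vF_0\|=\|F_0\|$, so $\|\lambda_v\partial_vF-a_vs_v\|\le C|j|a+\|F_0\|$. The same holds for $w$. It follows that
$$
\langle P_vF,P_wF\rangle+j\langle\lambda_v\partial_vF,\lambda_w\partial_wF\rangle\ge\|F_0\|^2-C|j|a\|F_0\|-Cj^2a^2,
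$$
which implies \eqref{two}.

Now average \eqref{two} over the other spins and sum over $v\ne w$. Using $\lambda_v^2\le\lambda_v$, we get for small $c_0$
$$
\Ex\Big(\sum_vP_vF\Big)^2\ge\big(1-(1-\kappa)-2Cc_0\kappa\big)\cE_\nu(F)\ge\frac\kappa2\cE_\nu(F).
$$
So the nonzero eigenvalues of $\sum_vP_v$ are at least $\kappa/2$. Its kernel consists of the constants.
\end{proof}

\begin{lemma}
\label{lem5}
In an Ising model with couplings $J$ and any external field,
$$
|\Cov(\tau_v,\tau_w)|\le2\sum_{\text{paths}}\ \prod_{e\in\text{path}}4|J_e| ,
$$
where the sum is over self-avoiding paths from $v$ to $w$.
\end{lemma}

\begin{proof}
For two independent copies the covariance is $\Ex(\tau_v-\tau_v')(\tau_w-\tau_w')/2$. Given the set where the copies differ, the spins $\tau$ on it form an Ising model with couplings $2J$ and no field. Open each edge $e=xx'$ with $J_e\tau_x\tau_{x'}>0$ independently, with probability $1-e^{-4|J_e|}\le4|J_e|$. Given the open edges, flipping an open component preserves the law. So the correlation of $\tau_v$ and $\tau_w$ is bounded in absolute value by the probability of an open path between them.
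\end{proof}

\subsection{Dense sets and regions}

Fix a regular $\delta$. A walk around a spanning tree covers any connected set $T$ by $\lceil2|T|/R'\rceil$ connected sets of size at most $R'$. Since $R\le8R'$, property (R1) gives $\|\delta_T\|^2\le C_1(L/R)(R+16|T|)$. By the choice of $u$,
\begin{equation}
\label{small}
T\text{ connected and }\|\delta_T\|^2\ge u|T|/8\quad\Longrightarrow\quad|T|\le R/100 .
\end{equation}

Call a nonempty connected set $T$ {\it dense} if $\|\delta_T\|^2\ge u|T|$. Fix $W\subset V$ and work in the graph induced on $W$. A vertex is {\it safe} if it lies in no dense subset of $W$. Link two unsafe vertices if their distance is at most two, and call the resulting classes {\it regions}. For a region $O$, let $\bar O$ consist of $O$ and its neighbours. The sets $\bar O$ are connected and pairwise disjoint, and all vertices of $\bar O\setminus O$ are safe.

\begin{lemma}
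\label{lem6}
Each $\bar O$ contains a connected set $T(O)$ with $\|\delta_{T(O)}\|^2\ge u|T(O)|/4$ whose size exceeds the diameter of the graph induced on $\bar O$.
\end{lemma}

\begin{proof}
Let $P$ be a shortest path in $\bar O$ that realizes the diameter. Each $x\in P$ belongs or is adjacent to a dense set $T_x\subset O$. Choosing greedily by decreasing size, we find disjoint sets $T_1,T_2,\ldots$ among them such that every $T_x$ meets some $T_i$ with $|T_i|\ge|T_x|$. Assign $x$ to this $T_i$.

Two vertices assigned to $T_i$ are at distance less than $3|T_i|$. As $P$ is a shortest path, $|P|\le3\sum_i|T_i|$. The set $T(O)=P\cup\bigcup_iT_i$ has the required properties.
\end{proof}

By \eqref{small}, the diameter of $\bar O$ is less than $R/100$. Hence the restriction $A_{\bar O}$ of $A$ to $\bar O$ satisfies
\begin{equation}
\label{reg}
\|A_{\bar O}\|\le\eta,\qquad\text{and also}\qquad|\bar O|\le(2D)^{|T(O)|-1}.
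\end{equation}

\subsection{Reduction to regions}

Let $\Gamma(W)$ be the supremum, over all external fields, of the Poincar\'e constant of the Ising model on $W$ with couplings $J$. Put $\Gamma(\emptyset)=1$.

\begin{lemma}
\label{lem7}
We have $\Gamma(W)\le8K^2\max\big(1,\max_O|\bar O|\,\Gamma(\bar O)\big)$, where $O$ runs over the regions of $W$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of safe vertices and $\nu$ the marginal law of $\tau_\Sigma$. Given $\tau_\Sigma$, the regions are independent. So the matrix $\tilde J$ of $\nu$ equals $J+\Xi(\tau)$, where $\Xi_{vw}$ vanishes unless $v\ne w$ are neighbours of the same region $O$. In that case $\Xi_{vw}$ is a mixed difference of the log partition function of $O$. It is therefore an average of the expressions
$$
\sum_{x,x'\in O}J_{vx}\Cov(\tau_x,\tau_{x'})J_{x'w},
$$
where the covariances are taken in Ising models on $O$ with various fields.

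Consider a self-avoiding path $v=v_0,\ldots,v_l=w$ in $\bar O$. Both ends are safe, so neither its first $l$ vertices nor its last $l$ vertices form a dense set. By the inequality of arithmetic and geometric means,
$$
\prod_{i=1}^l|\delta_{v_{i-1}}\delta_{v_i}|\le u^l .
$$
Lemma \ref{lem5} now shows that $|\Xi_{vw}(\tau)|$ is at most the $(v,w)$ entry of $\sum_{l\ge2}(2uA_{\bar O})^l$. By \eqref{reg}, this matrix has norm at most $u\eta$. The sets $\bar O$ are disjoint, so $|\Xi(\tau)|$ is bounded entrywise by one nonnegative matrix of norm at most $u\eta$, for all $\tau$.

Safe vertices have $\delta_v^2<u$. So (R2) gives $\tilde J(\tau)\preceq(1-1/(2K^2)+u\eta)\I$, and moreover $\sum_w\max_\tau\tilde J_{vw}^2\le4u^2\eta^2$. Lemma \ref{lem4} applies with $\kappa=1/(4K^2)$. Thus $\nu$ has Poincar\'e constant at most $8K^2$.

For a function $F$ let $\bar F=\Ex[F\,|\,\tau_\Sigma]$. The Efron--Stein inequality for the regions gives
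$$
\Var F\le\sum_O\Ex\Var_OF+8K^2\sum_{v\in\Sigma}\Ex\Var(\bar F\,|\,\tau_{\Sigma\setminus\{v\}}).
$$
Suppose that $v$ is a neighbour of $O$. Let $F'$ be the conditional mean of $F$ given the spins outside $O\cup\{v\}$. No other region is adjacent to $v$, so $\Ex[F'\,|\,\tau_\Sigma]$ does not depend on $\tau_v$. The term of $v$ in the last sum is therefore at most $\Ex(F-F')^2\le\Ex\Var_{\bar O}F$. If $v$ is adjacent to no region, the same argument bounds its term by $\Ex\Var_{\{v\}}F$.

Each region thus contributes at most $8K^2|\bar O|\,\Ex\Var_{\bar O}F$. It remains to use $\Ex\Var_{\bar O}F\le\Gamma(\bar O)\sum_{v\in\bar O}\Ex\Var_{\{v\}}F$.
\end{proof}

\subsection{Proof of Lemma \ref{lem3}}

If $R<100$, then \eqref{small} excludes dense sets, and Lemma \ref{lem7} gives $\Gamma(V)\le8K^2$.

Let $R\ge100$ and put $\mathrm{cost}(T)=\sum_{v\in T}|\delta_v|(A|\delta|)_v$. Deleting the couplings that touch $T$ changes the exponent by at most $\mathrm{cost}(T)/2$ and makes the spins of $T$ independent. By \eqref{hs} and tensorization of the Poincar\'e inequality,
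$$
\Gamma(\bar O)\le e^{\mathrm{cost}(T(O))}\,\Gamma(\bar O\setminus T(O)).
$$

Start with $W_0=V$. Given $W_{i-1}$, let $O_i$ be its region that maximizes $|\bar O|\Gamma(\bar O)$. Put $T_i=T(O_i)$ and $W_i=\bar O_i\setminus T_i$. The sets $W_i$ decrease strictly, so we reach one without regions. Lemma \ref{lem7} and \eqref{reg} give
\begin{equation}
\label{rec}
\Gamma(V)\le8K^2\prod_i8K^2(2D)^{|T_i|-1}e^{\mathrm{cost}(T_i)} .
\end{equation}
If the product is empty, we are done.

Otherwise, note that the sets $T_i$ are disjoint. Both $T_i$ and $T_{i+1}$ lie in $\bar O_i$, so by Lemma \ref{lem6} they can be joined using fewer than $|T_i|$ further vertices. We obtain a connected set $T^*$ that contains all $T_i$ and satisfies $|T^*|\le2\sum_i|T_i|$. Hence $\|\delta_{T^*}\|^2\ge u|T^*|/8$, and \eqref{small} gives $|T^*|\le R/100$.

By (R1) and the Cauchy--Schwarz inequality, $\sum_i\mathrm{cost}(T_i)\le\mathrm{cost}(T^*)\le C_1L$. The other factors of the product in \eqref{rec} multiply to at most $(2KD)^{3R/100}$, which is at most $N$ by \eqref{cond}. Therefore $\Gamma(V)\le8K^2N^{C_1+1}$. \qed

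\begin{thebibliography}{99}

\bibitem{BB} R. Bauerschmidt and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. {\it J. Funct. Anal.} 276.

\bibitem{BBRM} K. Behdin, R. Benbaki, P. Radchenko and R. Mazumder (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

\bibitem{BR} H. D. Bondell and B. J. Reich (2009). Simultaneous factor selection and collapsing levels in ANOVA. {\it Biometrics} 65.

\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. {\it J. Funct. Anal.} 232.

\bibitem{Brown} L. D. Brown (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.} 42.

\bibitem{BMW} L. D. Brown, G. Mukherjee and A. Weinstein (2016). Empirical Bayes estimates for a 2-way cross-classified additive model. arXiv:1605.08466.

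\bibitem{CT} T. M. Cover and J. A. Thomas (2006). {\it Elements of Information Theory}, 2nd ed. Wiley.

\bibitem{ES} R. G. Edwards and A. D. Sokal (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. {\it Phys. Rev. D} 38.

\bibitem{Eft} C. Efthymiou (2014). MCMC sampling colourings and independent sets of $G(n,d/n)$ near uniqueness threshold. {\it Proc. SODA}.

\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. {\it Probab. Theory Related Fields} 182.

\bibitem{HS} R. Holley and D. Stroock (1987). Logarithmic Sobolev inequalities and stochastic Ising models. {\it J. Stat. Phys.} 46.

\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu (2025). Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. {\it Proc. STOC}.

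\bibitem{JS} M. Jerrum and A. Sinclair (1989). Approximating the permanent. {\it SIAM J. Comput.} 18.

\bibitem{KSTZ} S. Kumar, P. Sarkar, K. Tian and Y. Zhu (2025). Spike-and-slab posterior sampling in high dimensions. {\it Proc. COLT}.

\bibitem{Leb} J. L. Lebowitz (1974). GHS and other inequalities. {\it Comm. Math. Phys.} 35.

\bibitem{LMRW} K. Liu, S. Mohanty, A. Rajaraman and D. X. Wu (2024). Fast mixing in sparse random Ising models. {\it Proc. FOCS}.

\bibitem{MPP} A. Maj-Ka\'nska, P. Pokarowski and A. Prochenka (2015). Delete or merge regressors for linear model selection. {\it Electron. J. Stat.} 9.

\bibitem{MPW} G. Malsiner-Walli, D. Pauger and H. Wagner (2018). Effect fusion using model-based clustering. {\it Statistical Modelling} 18.

\bibitem{Mon} A. Montanari (2007). Estimating random variables from random sparse observations. arXiv:0709.0145.

\bibitem{MW} A. Montanari and Y. Wu (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint.

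\bibitem{MS} S. Mukherjee and S. Sen (2022). Variational inference in high-dimensional linear regression. {\it J. Mach. Learn. Res.} 23.

\bibitem{Neal} R. M. Neal (2001). Annealed importance sampling. {\it Stat. Comput.} 11.

\bibitem{NPRS} S. Nowakowski, P. Pokarowski, W. Rejchel and A. So{\l}tys (2022). Improving Group Lasso for high-dimensional categorical data. arXiv:2210.14021.

\bibitem{PRZ} O. Papaspiliopoulos, G. O. Roberts and G. Zanella (2020). Scalable inference for crossed random effects models. {\it Biometrika} 107.

\bibitem{PW} D. Pauger and H. Wagner (2019). Bayesian effect fusion for categorical predictors. {\it Bayesian Anal.} 14.

\bibitem{Pis} G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Math.} 1206. Springer.

\bibitem{RMC} O. Redner, J. Machta and L. Chayes (1998). Graphical representations and cluster algorithms for critical points with fields. {\it Phys. Rev. E} 58.

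\bibitem{RW} M. R\"ockner and F.-Y. Wang (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. {\it J. Funct. Anal.} 185.

\bibitem{Stam} A. J. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\it Information and Control} 2.

\bibitem{SST} B. G. Stokell, R. D. Shah and R. J. Tibshirani (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. {\it J. R. Stat. Soc. B} 83.

\bibitem{Tropp} J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12.

\bibitem{YWJ} Y. Yang, M. J. Wainwright and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. {\it Ann. Statist.} 44.

\end{thebibliography}

\end{document}
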